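# Completeness of Dependent Lambek Calculus and Verified Parsers for All Context-Free Grammars

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove a completeness theorem for Dependent Lambek Calculus (Lambek$^D$), the type theory of Schaefer, Varner, Azevedo de Amorim and New in which grammars are linear types and verified parsers are linear terms. Call a grammar *positive* if it is built from characters by concatenation, indexed sums and products, and indexed inductive types. We show that a positive grammar has a parser in Lambek$^D$ exactly when ordinary dependent type theory can decide membership in it. The same exact correspondence holds for parse transformers, weak and strong equivalence, and unambiguity. No new axiom is needed. As applications, we obtain a verified parser generator for all context-free and all conjunctive grammars, and parsers with verified disambiguation.

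The theorem fails for linear function types: the type $\texttt{'a'}\multimap I$ denotes the empty language but has no parser. We give an axiom that is necessary and sufficient to extend the theorem to these types.

## 1 Introduction

A verified parser has two obligations. When it accepts, it must return a parse of the string it was given. When it rejects, there must be no such parse. Schaefer, Varner, Azevedo de Amorim and New [1] designed Lambek$^D$ so that a type expresses both obligations. Characters are ordered linear resources, so a well-typed term cannot lose, copy or permute them.

This discipline raises the question of which parsers can be written at all. The paper [1] constructs a parser for every regular expression (Corollary 4.12) and for two particular context-free grammars (Theorems 4.13 and 4.14). Each construction passes through a deterministic automaton, and LL and LR parser generators are left to future work. The paper also proves the calculus sound for a semantics in which a grammar assigns a set of parses to each string. It proves no converse.

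In this work we prove a converse for the positive grammars, a class containing every grammar parsed in [1]. No effective calculus can derive exactly the *true* statements about these grammars, since equivalence of context-free grammars is not recursively enumerable. We therefore prove completeness relative to the type theory $\mathsf T$ in which the semantics is defined: extensional Martin-Löf type theory with one universe and indexed inductive types.

Our contributions are as follows.

- **Completeness** (Theorem 5.1). Lambek$^D$ and $\mathsf T$ prove the same statements about the existence of transformers, equivalence and unambiguity of positive grammars. A positive grammar has a parser if and only if $\mathsf T$ decides membership in it.
- **A general parser generator** (Theorem 5.2). One closed term parses every context-free and every conjunctive grammar, with no restriction on ambiguity, left recursion, empty rules or cycles.
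- **Verified disambiguation** (Theorem 5.3). A parser can be proved to return a parse of least cost. In particular, greediness of a regular expression parser can be verified, a matter raised in [1, §6.2].
- **The limits of the calculus** (Theorems 6.1 and 6.2). Completeness fails with a single linear function type, and we find the weakest extension that restores it.

Section 2 illustrates the difficulties, and Section 3 fixes the calculus and its semantics. Section 4 represents positive grammars by their parse trees. Section 5 derives completeness and its applications, Section 6 treats function types, and Section 7 discusses related and future work. Our proofs have not been mechanized.

## 2 Completeness by Example

*An ambiguous grammar.* The rules $S\to SS\mid \texttt a\mid\epsilon$ give this inductive linear type:

```
data S : L where
  pair : ↑(S ⊸ S ⊸ S)
  leaf : ↑('a' ⊸ S)
  nil  : ↑ S
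```

Write $\lceil w\rceil$ for the tensor product of the characters of a string $w$. An ordinary derivation tree for $w$ is easily replayed as a linear function $\lceil w\rceil\multimap S$. Rejection is harder. From the absence of an ordinary derivation tree, we must refute the *linear* hypothesis $S\mathbin{\&}\lceil w\rceil$. We will do so by proving, inside the calculus, that $S$ is the sum of one copy of $\lceil w\rceil$ for each derivation tree of each $w$.

*Infinite branching.* Now add a constructor that takes an argument of type $\mathop{\&}_{n:\mathrm{Nat}}S$. Derivation trees become infinitely branching, and the non-linear layer of Lambek$^D$ has no type former for such trees. It appears that the sum above can no longer be written down. However, the distributivity axiom lets us *assume* that non-linear inductive types exist whenever we are constructing a linear term.

*A function type.* A parse of $w$ for $\texttt{'a'}\multimap I$ would show that $w\texttt a$ is empty, so there is none. To argue this way in the calculus, we would need a further character to pass to the function. Nothing supplies one, and we will prove that this type has no parser.

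## 3 Syntax and Semantics of Dependent Lambek Calculus

### 3.1 Typing

We use the calculus of [1, §3] over a finite alphabet $\Sigma$. Its non-linear layer is an extensional type theory with dependent sums and products, equality, $\bot$, $1$, $\mathrm{Bool}$, $\mathrm{Nat}$ and a universe $U$ of small types. This layer also contains:

- a universe $L$ of small linear types;
- the type $\uparrow A$ of terms of $A$ with no free linear variables;
- the type $\mathrm{SPF}\,X$ of strictly positive expressions in $X$-many variables.

Expressions in $\mathrm{SPF}\,X$ are built by $\mathsf{Var},\mathsf K,\otimes,\bigoplus,\&$. They act on linear types by $\mathsf{el}$ and on linear functions by $\mathsf{map}$.

The linear type formers are the literals $\texttt{'c'}$, the unit $I$, the tensor $\otimes$, the function types $A\multimap B$ and $B\mathbin{⟜}A$, indexed sums $\bigoplus_{x:X}$ and products $\mathop{\&}_{x:X}$, equalizers, and inductive families $\mu F$ for $F:X\to\mathrm{SPF}\,X$.

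We write $\mathrm{Hom}(A,B)$ for $\uparrow(A\multimap B)$ and call its elements *maps* $A\to B$. By the $\beta\eta$ laws, maps form a biclosed monoidal category in which $\bigoplus$ is a coproduct and $\&$ is a product. Moreover, $\mu F$ is initial among small algebras. We write $\sigma_x$ for injections, $[f_x]_x$ for maps out of sums, $0$ for the empty sum, and $!$ for the map to the empty product $\top$. For a non-linear type $X$, put

$$X\cdot A=\bigoplus_{x:X}A,\qquad \underline X=X\cdot\top .$$

Both are functorial in $X$. Let $\mathtt{Char}=\bigoplus_{c:\Sigma}\texttt{'c'}$, and let $\mathtt{String}$ be its Kleene star. The calculus has three axioms [1, Axioms 3.1, 3.3, 3.4].

- **Distributivity.** For $A:\prod_{x:X}Y_x\to L$, the canonical map $\bigoplus_{f:\prod_xY_x}\mathop{\&}_xA\,x\,(f x)\to\mathop{\&}_x\bigoplus_{y:Y_x}A\,x\,y$ is invertible.
- **Disjointness.** For $x\ne x'$, the equalizer of $\sigma_x\pi_1$ and $\sigma_{x'}\pi_2$ has a map to $0$.
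- **Reading.** The map $!:\mathtt{String}\to\top$ is invertible.

Two points about size need mention. First, as in the rules of [1], the indices of sums, products and distributivity need not be small. We use this freedom only through Section 4.3, and the parser generator does not depend on it. Second, only small types have codes, and we omit the rule of [1, Fig. 10] that declares $\mathrm{SPF}\,X$ small. That rule cannot hold in the set-theoretic semantics, because the equation $\mathsf{el}(\mathsf K A)B=A$ embeds $L$ in $\mathrm{SPF}\,1$.

We recall the notions of [1, §4]. Types are *weakly equivalent* if there are maps in both directions, and *strongly equivalent* if they are isomorphic. A type is *unambiguous* if any two parallel maps into it are equal. Types $A,B$ are *disjoint* if there is a map $A\mathbin{\&}B\to0$. A *parser* for $A$ consists of a type $A_\neg$ disjoint from $A$ and a map $\mathtt{String}\to A\oplus A_\neg$. By the reading axiom, we may take the domain of this map to be $\top$.

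### 3.2 Semantics

Let $\mathsf T_0$ be the non-linear layer without $L$, $\uparrow$ and $\mathrm{SPF}$. We call its contexts, types and terms *pure*.

An *indexed container* $C$ on $J:U$ [2] consists of small types $\mathrm{Sh}(j)$ of shapes, small types $\mathrm{Pos}(j,s)$ of positions, and indices $\mathrm{next}(j,s,p):J$. It acts on families $Y:J\to U$ by

$$(CY)\,j=\sum_{s:\mathrm{Sh}(j)}\ \prod_{p:\mathrm{Pos}(j,s)}Y(\mathrm{next}(j,s,p)).$$

**Definition 3.1.** Let $\mathsf{Ind}$ be the pure type stating that every indexed container has a small algebra with exactly one homomorphism to each small algebra. The theory $\mathsf T$ is $\mathsf T_0$ with a variable $\mathsf{ind}:\mathsf{Ind}$.

Thus $\mathsf T$ has indexed W-types with elimination into small types. Every term of $\mathsf T$ is also a term of Lambek$^D$ with the free variable $\mathsf{ind}$.

Let $\Sigma^*$ be the pure type of strings, and let $\mathrm{Fam}=\Sigma^*\to U$. Morphisms in $\mathrm{Fam}$ are families of functions. The following is the soundness theorem of [1, §5.2 and Appendix B], carried out in $\mathsf T$.

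**Proposition 3.2 (Soundness).** *There is a translation $[\![-]\!]$ of Lambek$^D$ into $\mathsf T$ that preserves derivability and fixes pure judgments. It sends linear types to families over $\Sigma^*$, and maps functorially to families of functions. It satisfies $[\![L]\!]=\mathrm{Fam}$, $[\![\uparrow A]\!]=[\![A]\!]\epsilon$, and*

$$\begin{aligned}
[\![\texttt{'c'}]\!]w&=(w=c), & [\![I]\!]w&=(w=\epsilon),\\
[\![\textstyle\bigoplus_xA]\!]w&=\textstyle\sum_x[\![A]\!]w, & [\![\textstyle\mathop{\&}_xA]\!]w&=\textstyle\prod_x[\![A]\!]w,\\
[\![A\multimap B]\!]w&=\textstyle\prod_v[\![A]\!]v\to[\![B]\!](wv), & [\![B\mathbin{⟜}A]\!]w&=\textstyle\prod_v[\![A]\!]v\to[\![B]\!](vw),\\
[\![A\otimes B]\!]w&=\textstyle\sum_{uv=w}[\![A]\!]u\times[\![B]\!]v .
\end{aligned}$$

*The family $[\![\mu F]\!]$ is an initial algebra for $[\![F]\!]$.*

*Proof.* We check that the construction needs only $\mathsf T$. A linear term $a_1:A_1,\dots,a_n:A_n\vdash e:B$ becomes a term of $[\![B]\!](w_1\cdots w_n)$ in variables $w_i:\Sigma^*$ and $a_i:[\![A_i]\!]w_i$. An equalizer becomes the type of parses on which the two functions agree. Introduction and elimination forms become pairing, projection, abstraction and application. Equality reflection makes the monoid laws for strings definitional. The linear $\beta\eta$ laws then follow from those of dependent sums and products, together with uniqueness of equality proofs.

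Interpret $\mathrm{SPF}\,X$ as the type of functors $\mathrm{Fam}^{[\![X]\!]}\to\mathrm{Fam}$ equipped with a natural isomorphism to a functor presented by shapes and positions. The equations for $\mathsf{el}$ and $\mathsf{map}$ define the five constructors on functors. Their presentations are as follows.

- $\mathsf{Var}$ has one shape with one position.
- $\mathsf K P$ has the elements of $Pw$ as shapes, and no positions.
- A shape of a sum is a shape of one summand, with the same positions.
- A shape of a product is a family of shapes, with the sum of their positions.
- A shape of a tensor is a splitting of $w$ and two shapes, with the sum of their positions.

A family $F$ therefore gives an indexed container on $[\![X]\!]\times\Sigma^*$. The variable $\mathsf{ind}$ supplies $\mu F$, its fold and their equations.

Finally, distributivity becomes the usual isomorphism exchanging dependent products and sums. Disjointness follows by taking first projections. The reading axiom holds because $[\![\mathtt{String}]\!]w$ is a singleton, by induction on $w$. ∎

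### 3.3 Positive Grammars

A parser generator takes a description of a grammar as data, so our class must include types computed from data.

**Definition 3.3.** The *sorts* are given by $G::=L\mid \mathrm{SPF}\,X\mid\prod_{y:Y}G$, where $X$ and $Y$ are pure and $X$ is small. *Positive expressions* are generated from variables of these sorts by:

1. $\texttt{'c'}$, $I$, $\otimes$, and sums and products over pure small types;
2. the five constructors of $\mathrm{SPF}\,X$, and $\mathsf{el}$ and $\mu$;
3. abstraction over a pure variable and application to a pure term;
4. elimination of a pure term of $\bot$, $\mathrm{Bool}$ or $\mathrm{Nat}$ into a sort.

A *positive grammar* is a positive expression of sort $L$ in a pure context.

Regular expressions, context-free grammars and the trace types of automata are all positive. So is $\lceil w\rceil$, defined by $\lceil\epsilon\rceil=I$ and $\lceil cw\rceil=\texttt{'c'}\otimes\lceil w\rceil$.

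## 4 Representing Grammars in Dependent Lambek Calculus

The arguments of this section take place inside Lambek$^D$, apart from the induction on syntax in Theorem 4.6.

### 4.1 Strings

**Lemma 4.1.**

1. *The canonical map $\underline{\prod_xY_x}\to\mathop{\&}_x\underline{Y_x}$ is invertible.*
2. *Let $Y$ be any non-linear type, $A:Y\to L$ and $B:L$. Then $\bigoplus_y(A_y\mathbin{\&}B)$, with the evident projections, is a product of $\bigoplus_yA_y$ and $B$. In particular, $Y\cdot B$ is a product of $\underline Y$ and $B$.*
3. *A small type with a map to $0$ is isomorphic to $0$.*

*Proof.* For (1), apply distributivity to the constant family $\top$.

For (2), apply it over $b:\mathrm{Bool}$ with $Y_b=((b=\mathrm{true})\to Y)$, taking the summands $A_y$ at true and $B$ at false. We have $Y_{\mathrm{true}}\cong Y$, $Y_{\mathrm{false}}\cong1$ and $\prod_bY_b\cong Y$, which gives the claim.

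For (3), a map $B\to0$ makes $B$ a retract of $0\mathbin{\&}B$, which is initial by (2). ∎

**Lemma 4.2.** *We have $\lceil u\rceil\otimes\lceil v\rceil\cong\lceil uv\rceil$ and $\bigoplus_w\lceil w\rceil\cong\top$. Each $\lceil w\rceil$ is unambiguous, and $\lceil v\rceil\mathbin{\&}\lceil w\rceil\cong0$ for $v\neq w$.*

*Proof.* The first claim follows by induction on $u$.

The empty string and prefixing make $\bigoplus_w\lceil w\rceil$ an algebra for $I\oplus(\mathtt{Char}\otimes-)$. A map from it to another algebra is a family $h_w$. It is a homomorphism exactly when $h_\epsilon=\mathsf{nil}$ and $h_{cw}=\mathsf{cons}\circ(\sigma_c\otimes h_w)$. By induction on strings there is exactly one such family. Hence $\bigoplus_w\lceil w\rceil\cong\mathtt{String}\cong\top$, and this sum is unambiguous.

Both summands of an unambiguous binary sum are unambiguous [1, Lemma 4.4]. This applies to $\lceil w\rceil$, which can be split off because equality of strings is decidable. Distinct summands of an unambiguous indexed sum are disjoint [1, Lemma 4.7]. Lemma 4.1(3) finishes the proof. ∎

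### 4.2 Reification

The operation $\mathrm{Reify}$ of [1, §4.3] is a functor from $\mathrm{Fam}$ to $L$. We denote it by $R$:

$$RP=\bigoplus_{w:\Sigma^*}Pw\cdot\lceil w\rceil .$$

Write $\iota_{w,q}:\lceil w\rceil\to RP$ for the injection at $q:Pw$. By the universal property of sums, $R$ has a right adjoint $N$, given by $(NA)\,w=\mathrm{Hom}(\lceil w\rceil,A)$.

Say that a small type $B$ *lies over* $w$ if it has a map to $\lceil w\rceil$. This lets us reason one input string at a time.

**Lemma 4.3.**

1. *For $B$ lying over $w$, there is a bijection $\mathrm{Hom}(B,RP)\cong\mathrm{Hom}(B,\underline{Pw})$, natural in $B$ and $P$.*
2. *Let $A,A'$ be small. Suppose that for each $w$ there are bijections $\mathrm{Hom}(B,A)\cong\mathrm{Hom}(B,A')$, natural in $B$ lying over $w$. Then $A\cong A'$. If a map $f:A\to A'$ induces the bijections, then $f$ is invertible.*

*Proof.* Since $\lceil w\rceil$ is unambiguous, every $B$ lying over $w$ satisfies

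$$\mathrm{Hom}(B,A)\cong\mathrm{Hom}(B,A\mathbin{\&}\lceil w\rceil).\tag{$*$}$$

Lemmas 4.1 and 4.2, with a case split on $v=w$, give

$$RP\mathbin{\&}\lceil w\rceil\ \cong\ \bigoplus_v Pv\cdot(\lceil v\rceil\mathbin{\&}\lceil w\rceil)\ \cong\ Pw\cdot\lceil w\rceil\ \cong\ \underline{Pw}\mathbin{\&}\lceil w\rceil.\tag{$**$}$$

The isomorphisms from $Pw\cdot\lceil w\rceil$ to the two ends have components $\langle\iota_{w,q},\mathrm{id}\rangle$ and $\langle\sigma_q\circ{!},\mathrm{id}\rangle$, so they are natural in $P$. Together with $(*)$, this proves (1).

For (2), the type $A\mathbin{\&}\lceil w\rceil$ lies over $w$. By $(*)$ it represents $\mathrm{Hom}(-,A)$ on the types lying over $w$. The Yoneda lemma gives $A\mathbin{\&}\lceil w\rceil\cong A'\mathbin{\&}\lceil w\rceil$, and this isomorphism is $f\mathbin{\&}\mathrm{id}$ when $f$ induces the bijections. Now sum over $w$, using the natural isomorphism $\bigoplus_w(A\mathbin{\&}\lceil w\rceil)\cong A\mathbin{\&}\top\cong A$. ∎

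Give $\mathrm{Fam}$ the operations displayed in Proposition 3.2.

**Lemma 4.4.** *We have $R[\![\texttt{'c'}]\!]\cong\texttt{'c'}$ and $R[\![I]\!]\cong I$. For small $X$ there are natural isomorphisms*

$$R(P\otimes Q)\cong RP\otimes RQ,\qquad R\Big(\sum_{x:X}P_x\Big)\cong\bigoplus_{x:X}RP_x,\qquad R\Big(\prod_{x:X}P_x\Big)\cong\mathop{\&}_{x:X}RP_x .$$

*The last is the canonical map.*

*Proof.* The first two sums each have a single summand. Since $\otimes$ distributes over sums, both sides of the tensor formula are naturally isomorphic to $\bigoplus_{u,v}(Pu\times Qv)\cdot\lceil uv\rceil$. The functor $R$ preserves sums because it is a left adjoint.

For products, let $B$ lie over $w$. By Lemma 4.3(1) and its naturality in $P$, the canonical map induces the canonical function

$$\mathrm{Hom}\big(B,\underline{\textstyle\prod_xP_xw}\big)\longrightarrow\prod_x\mathrm{Hom}(B,\underline{P_xw}).$$

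This is a bijection by Lemma 4.1(1). Apply Lemma 4.3(2). ∎

The next lemma is an instance of the lifting of adjunctions to algebras [3]. We apply $R$ and $N$ to $X$-indexed families pointwise.

**Lemma 4.5.** *Let $\Phi$ and $\Psi$ be endofunctors of $\mathrm{Fam}^X$ and $L^X$, with a natural isomorphism $\tau:R\Phi\cong\Psi R$. If $(W,s)$ is an initial $\Phi$-algebra, then $(RW,\,Rs\circ\tau^{-1})$ is an initial $\Psi$-algebra.*

*Proof.* Let $e:RN\to\mathrm{id}$ be the counit. Given $a:\Psi A\to A$, let $a':\Phi NA\to NA$ be the transpose of $a\circ\Psi e\circ\tau$. Let $g:W\to NA$ have transpose $\hat g=e\circ Rg$. The transpose of $g\circ s$ is $\hat g\circ Rs$. The transpose of $a'\circ\Phi g$ is

$$a\circ\Psi e\circ\tau\circ R\Phi g=a\circ\Psi\hat g\circ\tau .$$

So $\hat g$ is a homomorphism exactly when $g$ is, and there is exactly one such $g$. ∎

**Theorem 4.6 (Representation).** *Let $A$ be a positive grammar in context $\Gamma$. In the context $\Gamma,\mathsf{ind}:\mathsf{Ind}$, Lambek$^D$ derives a strong equivalence $\theta_A:R[\![A]\!]\cong A$.*

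*Proof.* For each sort $G$, we define a type of *comparisons* between an element of $[\![G]\!]$ and an element of $G$.

- At $L$, a comparison of $P$ with $A$ is an isomorphism $RP\cong A$.
- At $\mathrm{SPF}\,X$, a comparison of $\Phi$ with $F$ consists of proofs that $\mathsf{map}\,F$ preserves identities and composition, and an isomorphism $R(\Phi P)\cong\mathsf{el}\,F\,(RP)$ natural in $P:\mathrm{Fam}^X$.
- At $\prod_yG$, a comparison is a family of comparisons.

We show by induction that each positive expression $E$ has a comparison with $[\![E]\!]$, given comparisons for its free variables of these sorts.

The linear connectives and the corresponding constructors of $\mathrm{SPF}\,X$ follow from Lemma 4.4. The functor laws follow from the defining equations of $\mathsf{map}$. For $\mathsf{Var}$ use the identity, and for $\mathsf KB$ use the comparison for $B$. For $\mathsf{el}$, compose

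$$R([\![F]\!][\![B]\!])\cong\mathsf{el}\,F\,(R[\![B]\!])\cong\mathsf{el}\,F\,B.$$

For $\mu F$, Lemma 4.5 shows that $R[\![\mu F]\!]$ is an initial algebra for $\mathsf{el}\,F$, so it is isomorphic to $\mu F$.

Abstraction and application are immediate, since the translation fixes pure terms. Finally, suppose that $E(n)$ is defined by an eliminator. Then $[\![E]\!](n)$ is defined by the same eliminator from the translated branches. Apply that eliminator once more, with the type of comparisons of $[\![E]\!](n)$ with $E(n)$ as motive. The induction hypothesis supplies its branches. ∎

### 4.3 Non-linear Inductive Types

It remains to remove the hypothesis $\mathsf{ind}$. For a non-linear type $Z$, write $\bigcirc Z=\mathrm{Hom}(\top,\underline Z)$. An element of $\bigcirc Z$ is enough to discharge a hypothesis $z:Z$ from a map.

**Lemma 4.7 (Discharge).** *Let $\kappa:\bigcirc Z$. For small $A,B$ there is an operation*

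$$\mathsf{dis}:(Z\to\mathrm{Hom}(A,B))\to\mathrm{Hom}(A,B)$$

*with the following properties.*

1. *If $f_z=f$ for all $z$, then $\mathsf{dis}(f_z)=f$.*
2. *$\mathsf{dis}(g_z\circ f_z)=\mathsf{dis}(g_z)\circ\mathsf{dis}(f_z)$.*
3. *$\mathsf{dis}\langle f_z,g_z\rangle=\langle\mathsf{dis}(f_z),\mathsf{dis}(g_z)\rangle$.*
4. *For $h:Z\to X$ with $X$ small, $\mathsf{dis}(\sigma_{hz}\circ{!})=\underline h\circ\kappa\circ{!}$.*

*Proof.* By Lemma 4.1(2), $Z\cdot A$ is a product with projections $\nabla=[\mathrm{id}]_z:Z\cdot A\to A$ and $Z\cdot{!}:Z\cdot A\to\underline Z$. Let $c_A:A\to Z\cdot A$ have components $\mathrm{id}$ and $\kappa\circ{!}$. Define

$$\mathsf{dis}(f_z)=[f_z]_z\circ c_A.$$

Properties (1) and (4) follow from the two components of $c_A$.

For (2), we have

$$c_B\circ\mathsf{dis}(f_z)=\Big(\bigoplus_zf_z\Big)\circ c_A ,$$

because both sides have components $\mathsf{dis}(f_z)$ and $\kappa\circ{!}$. Composing with $[g_z]_z$ gives (2). Property (3) follows from (1) and (2) by composing with the projections. ∎

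In particular, an equation between fixed maps holds outright once it has been proved under the hypothesis $z:Z$.

**Lemma 4.8.** *Let $\mathsf{Run}=\prod_{X:U}(\bigcirc X\to X)$. Then $\bigcirc\mathsf{Run}$ is inhabited.*

*Proof.* Index a product by all pairs $(X,u)$ with $X:U$ and $u:\bigcirc X$. There is a map $\top\to\mathop{\&}_{(X,u)}\underline X$ whose component at $(X,u)$ is $u$ itself. By Lemma 4.1(1), its codomain is isomorphic to $\underline{\prod_{(X,u)}X}$, and hence to $\underline{\mathsf{Run}}$. ∎

We will derive $\mathsf{Ind}$ from $\mathsf{Run}$ by selecting the well-founded trees from a type of possibly infinite trees. The latter has a standard construction [4].

**Lemma 4.9.** *Every indexed container $C$ has a small fixed point $M\cong CM$.*

*Proof.* Put $M_0=1$ and $M_{n+1}=CM_n$. Let $\pi_0:M_1\to M_0$ be the unique morphism and $\pi_{n+1}=C\pi_n$. Let $Mj$ consist of the sequences $m_n:M_nj$ with $\pi_nm_{n+1}=m_n$. In such a sequence, $m_1,m_2,\dots$ have a common shape $s$. For each position $p$, their $p$-components form an element of $M(\mathrm{next}(j,s,p))$. The sequence determines and is determined by these data. ∎

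Let $\mathrm{Tree}=\sum_jMj$. A tree $t$ has an index $j_t$, a root shape $s_t$, and a subtree $t_p$ for each position $p$ of that shape. Call $\varphi:\mathrm{Tree}\to U$ *progressive* if there are functions $(\prod_p\varphi(t_p))\to\varphi(t)$ for all $t$.

**Lemma 4.10.** *Suppose that $\mathrm{wf}:\mathrm{Tree}\to U$ satisfies:*

1. *$\mathrm{wf}(t)\cong\prod_p\mathrm{wf}(t_p)$ for all $t$;*
2. *$\prod_t\mathrm{wf}(t)\to\varphi(t)$ for every progressive $\varphi$.*

*Then $C$ has an initial algebra.*

*Proof.* By (1), the statement "any two elements of $\mathrm{wf}(t)$ are equal" is progressive. By (2), it holds whenever $\mathrm{wf}(t)$ has an element, and therefore always. Thus $Wj=\sum_{m:Mj}\mathrm{wf}(j,m)$ is a subfamily of $M$. By (1), the fixed point isomorphism restricts to $CW\cong W$.

Let $(Y,\alpha)$ be a small algebra. For two homomorphisms $h,h':W\to Y$, the statement $\prod_{a:\mathrm{wf}(t)}h(t,a)=h'(t,a)$ is progressive. So $h=h'$.

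For existence, define a second container, indexed by pairs $(t,y)$ with $y:Yj_t$. A shape at $(t,y)$ is a family $y_p:Yj_{t_p}$ such that $\alpha(s_t,(y_p)_p)=y$. Its positions are those of $s_t$, and position $p$ leads to $(t_p,y_p)$. Let $H$ be a fixed point of this container, and put $E(t)=\sum_yH(t,y)$. Unfolding $H$ once gives

$$E(t)\cong\prod_pE(t_p).$$

Under this bijection, a family $(e_p)_p$ corresponds to an element with first component $\alpha(s_t,(\mathrm{fst}\,e_p)_p)$. The statement "$E(t)$ is a singleton" is therefore progressive. For $t$ in $W$, let $h(t)$ be the first component of the unique element of $E(t)$. The bijection shows that $h(t)=\alpha(s_t,(h(t_p))_p)$. ∎

**Theorem 4.11.** *Lambek$^D$ has a closed term of type $\bigcirc\mathsf{Ind}$.*

*Proof.* Since $\bigcirc$ is functorial, Lemma 4.8 reduces the claim to $\mathsf{Run}\to\mathsf{Ind}$. Assume $\mathsf{Run}$ and fix a container. Define an inductive *linear* family, and from it a small non-linear one:

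$$\mathrm{Acc}=\mu\big(\lambda t.\ \textstyle\mathop{\&}_p\mathsf{Var}\,t_p\big):\mathrm{Tree}\to L,\qquad \mathrm{wf}(t)=\mathrm{Hom}(\top,\mathrm{Acc}\,t).$$

The structure map of an initial algebra is invertible, so $\mathrm{Acc}\,t\cong\mathop{\&}_p\mathrm{Acc}\,t_p$. This gives condition (1) of Lemma 4.10.

For condition (2), let $\varphi$ be progressive. The maps

$$\mathop{\&}_p\underline{\varphi(t_p)}\ \cong\ \underline{\textstyle\prod_p\varphi(t_p)}\ \longrightarrow\ \underline{\varphi(t)}$$

form an algebra, so folding gives $\mathrm{Acc}\,t\to\underline{\varphi(t)}$. Composition with this map sends $\mathrm{wf}(t)$ to $\bigcirc\varphi(t)$, and $\mathsf{Run}$ then gives $\varphi(t)$. ∎

## 5 Completeness and Verified Parsers

**Theorem 5.1 (Completeness).** *Let $A$ and $B$ be positive grammars in a pure context $\Gamma$. In each row, Lambek$^D$ derives the left statement in context $\Gamma$ if and only if $\mathsf T$ derives the right statement in context $\Gamma$.*

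| | In Lambek$^D$ | In $\mathsf T$, for all $w:\Sigma^*$ |
|---|---|---|
| 1 | There is a map $A\to B$. | $[\![A]\!]w\to[\![B]\!]w$ |
| 2 | $A$ is a retract of $B$. | $[\![A]\!]w$ is a retract of $[\![B]\!]w$. |
| 3 | $A$ and $B$ are strongly equivalent. | $[\![A]\!]w\cong[\![B]\!]w$ |
| 4 | $A$ is unambiguous. | Any two elements of $[\![A]\!]w$ are equal. |
| 5 | $A$ has a parser. | $[\![A]\!]w+\neg[\![A]\!]w$ |

Weak equivalence and disjointness are covered by row 1.

*Proof.* From left to right, apply Proposition 3.2. In row 4, use that $A$ is unambiguous exactly when the two projections $A\mathbin{\&}A\to A$ agree. In row 5, the parser yields an element of $[\![A]\!]w+[\![A_\neg]\!]w$, and disjointness turns the second alternative into $\neg[\![A]\!]w$.

From right to left, let $\mathsf{dis}$ be the operation of Lemma 4.7 for the term of Theorem 4.11. A morphism $g:[\![A]\!]\to[\![B]\!]$ of $\mathsf T$ gives the map

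$$g^\natural=\mathsf{dis}\big(\lambda\,\mathsf{ind}.\ \theta_B\circ Rg\circ\theta_A^{-1}\big):A\to B .$$

This is well typed because $A$ and $B$ do not mention $\mathsf{ind}$. By Lemma 4.7, the assignment $g\mapsto g^\natural$ preserves identities and composition. It also respects equality provable in $\mathsf T$. This proves rows 1, 2 and 3.

For row 4, assume $\mathsf{ind}$. By Theorem 4.6 and Lemma 4.4, the two projections $A\mathbin{\&}A\to A$ correspond to the images under $R$ of the two projections of $[\![A]\!]\times[\![A]\!]$. These agree by hypothesis. Lemma 4.7 discharges $\mathsf{ind}$ from the equation.

For row 5, define the small type

$$A_\neg=\bigoplus_w\ \mathrm{Hom}(A\mathbin{\&}\lceil w\rceil,\,0)\cdot\lceil w\rceil ,$$

which does not mention $\mathsf{ind}$. By Lemma 4.1(2), $A\mathbin{\&}A_\neg$ is a sum of types $A\mathbin{\&}\lceil w\rceil$, each indexed by a map from that type to $0$. So $A$ and $A_\neg$ are disjoint.

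Now assume $\mathsf{ind}$. We define a map $\top\cong\bigoplus_w\lceil w\rceil\to A\oplus A_\neg$ by running the decision procedure on the index $w$.

- If it returns $q:[\![A]\!]w$, use $\mathsf{inl}\circ\theta_A\circ\iota_{w,q}$.
- If it refutes $[\![A]\!]w$, then $\theta_A$ and $(**)$ give a map $r:A\mathbin{\&}\lceil w\rceil\cong[\![A]\!]w\cdot\lceil w\rceil\to0$. Use $\mathsf{inr}\circ\sigma_w\circ\sigma_r$.

Applying $\mathsf{dis}$ gives the parser. ∎

For example, let $d:\Sigma^*\to\mathrm{Bool}$ be pure. Then $R(\lambda w.\,dw=\mathrm{true})$ is positive and has a parser. So every primitive recursive language, and hence every context-sensitive language, has a verified parser.

### 5.1 Context-free and Conjunctive Grammars

A *conjunctive grammar* $G$ [5] has finitely many nonterminals, each with a finite list of rules. A rule is a finite list of conjuncts, and a conjunct is a list of characters and nonterminals. Context-free grammars are those with one conjunct in every rule. These data form a pure type. Define

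$$F_G\,x=\bigoplus_{\text{rules }r\text{ of }x}\ \ \mathop{\&}_{\text{conjuncts }s_1\cdots s_k\text{ of }r}\ \hat s_1\otimes\cdots\otimes\hat s_k\otimes\mathsf KI ,$$

where $\hat c=\mathsf K\,\texttt{'c'}$ for a character and $\hat y=\mathsf{Var}\,y$ for a nonterminal. Then $\mu F_G\,x$ is the linear type of parse trees of $G$ with root $x$. It is a positive grammar in the context consisting of $G$ and $x$.

**Theorem 5.2 (Parser generator).** *A closed term of Lambek$^D$ assigns to every conjunctive grammar $G$ and nonterminal $x$ a parser for $\mu F_G\,x$.*

*Proof.* Let $\Phi=[\![F_G]\!]$, with initial algebra $W$. By Theorem 5.1, it suffices to decide $W(x,w)$ in $\mathsf T$, uniformly in $G$, $x$ and $w$. We use the usual chart construction.

Let $E$ be the finite set of pairs $(y,u)$, where $y$ is a nonterminal and $u$ is a contiguous substring of $w$. Regard a decidable subset $S\subseteq E$ as a family of propositions. Then $(\Phi S)(y,u)$ is built from decidable propositions by finite sums and products, so we can decide whether it is inhabited. Let $S'$ consist of the pairs in $E$ for which it is. The operation $S\mapsto S'$ is monotone. Hence the sequence $S_0=\emptyset$, $S_{i+1}=S_i'$ reaches a fixed point $S_\infty$ within $|E|$ steps.

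Every pair in $S_i$ has a parse. Indeed, a morphism $S_i\to W$ gives a morphism $S_{i+1}\to\Phi S_i\to\Phi W\to W$.

Conversely, let $Q(y,u)$ be the proposition $(y,u)\in E\to(y,u)\in S_\infty$. Suppose that $(y,u)\in E$ and that we have an element of $(\Phi Q)(y,u)$. All its recursive positions are at substrings of $u$, so it yields an element of $(\Phi S_\infty)(y,u)$. Thus $(y,u)\in S'_\infty=S_\infty$. This makes $Q$ a $\Phi$-algebra, and folding gives $W\to Q$.

So $W(x,w)$ is inhabited exactly when $(x,w)\in S_\infty$, which is decidable. ∎

This theorem needs distributivity only for small indices. Its one container has finitely many positions at each shape, so "$t$ has height less than $n$" is decidable by recursion on $n$. Let $\mathrm{wf}(t)$ say that there is a least such $n$. This proposition satisfies condition (1) of Lemma 4.10 by taking finite maxima, and condition (2) by induction on $n$. The required initial algebra then exists in $\mathsf T_0$, and there is no hypothesis to discharge.

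### 5.2 Disambiguation

A *semantic action* on $A$ is a map $A\to\underline X$ [1, §6.2]. We can use any such action to rank parses. Below we identify $\underline X\mathbin{\&}\underline X$ with $\underline{X\times X}$.

**Theorem 5.3.** *Let $A$ be a positive grammar such that $\mathsf T$ computes, for each $w$, a finite list of all elements of $[\![A]\!]w$. Let $X$ be a pure small type, equipped in $\mathsf T_0$ with an element and a total preorder $\mathrm{le}:X\times X\to\mathrm{Bool}$. For every map $\mathsf{cost}:A\to\underline X$, there are a parser $p:\top\to A\oplus A_\neg$ and a map $\mathsf{best}:A\to A$ for which Lambek$^D$ proves*

$$p\circ{!}=\mathsf{inl}\circ\mathsf{best},\qquad \underline{\mathrm{le}}\circ\langle\mathsf{cost}\circ\mathsf{best},\ \mathsf{cost}\rangle=\sigma_{\mathrm{true}}\circ{!}\,.$$

The first equation says that $\mathsf{best}$ replaces a parse by the parser's output on the same string. The second says that this output costs no more than the parse it replaces.

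*Proof.* Assume $\mathsf{ind}$, and identify $A$ with $RP$ for $P=[\![A]\!]$. Let $Z=\prod_w(Pw\to X)$. For $z:Z$ and each $w$ with a non-empty list, let $m(z,w)$ be the first entry minimizing $z\,w$. Define

$$\mathsf{cost}_z\circ\iota_{w,q}=\sigma_{z\,w\,q}\circ{!},\qquad \mathsf{best}_z\circ\iota_{w,q}=\iota_{w,m(z,w)} .$$

Let $p_z$ be $\mathsf{inl}\circ\iota_{w,m(z,w)}$ on $\lceil w\rceil$ when the list is non-empty. Otherwise let it reject as in Theorem 5.1. Both equations hold for $p_z$, $\mathsf{best}_z$ and $\mathsf{cost}_z$, since they hold on each summand.

We next choose $\kappa:\bigcirc Z$ so that discharging $z$ recovers $\mathsf{cost}$. By Lemma 4.1(1), the maps $\mathsf{cost}\circ\iota_{w,q}$ assemble into a map $\lceil w\rceil\to\underline{Pw\to X}$. Extend a function $Pw\to X$ to an element of $Z$ by using the given element of $X$ at all other strings. The resulting maps $\lceil w\rceil\to\underline Z$ define $\kappa$. By Lemma 4.7,

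$$\mathsf{dis}(\mathsf{cost}_z)\circ\iota_{w,q}=\underline{(\lambda z.\,z\,w\,q)}\circ\kappa\circ{!}=\mathsf{cost}\circ\iota_{w,q}.$$

Hence $\mathsf{dis}(\mathsf{cost}_z)=\mathsf{cost}$. Since $\mathsf{dis}$ preserves constants, composition and pairing, $\mathsf{dis}(p_z)$ and $\mathsf{dis}(\mathsf{best}_z)$ satisfy the two equations. Discharging $\mathsf{ind}$ preserves the equations for the same reason. ∎

To apply this to a regular expression, replace each star $B^*$ by $(B\mathbin{\&}(\mathtt{Char}\otimes\top))^*$, which forbids empty iterations. Deleting empty iterations from parse trees shows, by Theorem 5.1, that the result is weakly equivalent to the original. Its parses of a string can be listed by induction on the expression and, at a star, on the length of the string.

Define $\mathsf{cost}$ by recursion as the bit code of a parse. It writes $0$ for $\mathsf{inl}$ and $\mathsf{cons}$, writes $1$ for $\mathsf{inr}$ and $\mathsf{nil}$, and concatenates the codes of subtrees. Order codes lexicographically. The least parse is the *greedy* parse of Frisch and Cardelli [6], in the formulation of [7]. Theorem 5.3 therefore gives a parser whose greediness is proved in Lambek$^D$. This parser works by enumeration, and we do not verify their linear-time algorithm.

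## 6 Linear Function Types

### 6.1 A Countermodel

For a closed type $A$, let $\mathcal L(A)$ be the set of strings that have a parse in the set-theoretic semantics. The next theorem says that $A\multimap B$ can have a parser only if the non-empty strings of $A$ make no difference to its language.

**Theorem 6.1.** *Let $A,B$ be closed positive grammars, and suppose that $A\multimap B$ has a parser. Then $\mathcal L(A\multimap B)$ equals $\mathcal L(B)$ if $\epsilon\in\mathcal L(A)$, and equals $\Sigma^*$ otherwise. In particular, $\texttt{'a'}\multimap I$ has no parser.*

*Proof.* The language $\mathcal L(A\multimap B)$ is always contained in the stated one. Suppose that a string $w$ witnesses strict inclusion. Then there is a function $[\![A]\!]\epsilon\to[\![B]\!]w$, but $[\![A\multimap B]\!]w$ is empty. We build a model in which it is undetermined whether the input can extend beyond $w$.

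Take three worlds, with $0\le1$ and $0\le2$. Let $D_0=D_1$ be the set of strings of length at most $|w|$, and let $D_2=\Sigma^*$. Order the pairs $(k,u)$ with $u\in D_k$ by $(k,u)\le(k',u)$ whenever $k\le k'$. Interpret a linear type as a covariant set-valued functor on this poset.

Sums, products and equalizers are pointwise. The types $I$ and $\texttt{'c'}$ are singletons at $\epsilon$ and $c$ respectively, and are empty elsewhere. Each $D_k$ is closed under substrings, so

$$(E\otimes E')(k,x)=\sum_{uv=x}E(k,u)\times E'(k,v)$$

defines a monoidal product. It preserves colimits in each argument and is therefore biclosed. Explicitly, $(E\multimap E')(k,u)$ is the set of natural transformations $\mathbf y(k,u)\otimes E\to E'$, where $\mathbf y(k,u)$ is the representable functor.

Interpret non-linear types as sets, with $U$ a Grothendieck universe. Let $L$ be the set of $U$-valued functors, and let $\uparrow E$ be the set of natural transformations $I\to E$. Let $\mathrm{SPF}\,X$ be the set of functors $L^X\to L$ that preserve colimits of $\lambda$-chains for all sufficiently large regular cardinals $\lambda\in U$. This set is closed under the five constructors, because such colimits commute with sums and with products of fewer than $\lambda$ sets. Each family of these functors has an initial algebra, obtained by iterating $\lambda$ times from $0$ [8].

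The interpretation of terms and the proofs of the $\beta\eta$ laws in [1, Appendix B] use only this categorical structure. Distributivity and disjointness hold pointwise. The reading axiom holds because $\lceil v\rceil(k,u)$ is a singleton when $u=v$ and is empty otherwise. So we have a model of Lambek$^D$.

Pure types have their usual meaning in this model, and $\mathsf{Ind}$ is inhabited by the usual W-types. Moreover $(RP)(k,u)\cong Pu$. Theorem 4.6 therefore gives $A(k,u)\cong[\![A]\!]u$, and likewise for $B$.

Put $C=A\multimap B$. No proper extension of $w$ belongs to $D_1$, whereas all belong to $D_2$. Hence

$$C(1,w)\cong([\![A]\!]\epsilon\to[\![B]\!]w)\neq\emptyset,\qquad C(2,w)\cong[\![A\multimap B]\!]w=\emptyset .$$

Since $C(0,w)$ maps to $C(2,w)$, it is empty. A parser must then give an element of $C_\neg(0,w)$, and hence one of $C_\neg(1,w)$. So $(C\mathbin{\&}C_\neg)(1,w)$ is non-empty, contradicting disjointness. ∎

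### 6.2 Restoring Completeness

Define *extended grammars* by allowing $\multimap$ and $\mathbin{⟜}$ in clause 1 of Definition 3.3. Consider the following principle.

**Axiom (Extension).** For each character $c$ and each $X:U$, the type $\underline X$ is strongly equivalent to $\texttt{'c'}\multimap\underline X$ and to $\underline X\mathbin{⟜}\texttt{'c'}$.

**Theorem 6.2.** *With the extension axiom, Theorem 5.1 holds for all extended grammars. Conversely, any extension of Lambek$^D$ for which Theorem 5.1 holds for all extended grammars derives the axiom.*

*Proof.* The theory $\mathsf T$ proves that all three types in the axiom denote the constant family $X$, up to isomorphism. So Proposition 3.2 remains true with the axiom. The axiom is also an instance of row 3 of Theorem 5.1, in the pure context $X:U$. This proves the converse.

For the first claim, it suffices to add the function types to Theorem 4.6. The axiom gives $\mathrm{Hom}(B\otimes\texttt{'c'},\underline X)\cong\mathrm{Hom}(B,\underline X)$, naturally in $B$. By induction on $v$, the same holds with $\lceil v\rceil$ in place of $\texttt{'c'}$.

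Let $B$ lie over $w$, so that $B\otimes\lceil v\rceil$ lies over $wv$. Using Lemmas 4.3(1) and 4.1(1), we obtain the following bijections, natural in $B$:

$$\begin{aligned}
\mathrm{Hom}(B,RP\multimap RQ)&\cong\textstyle\prod_v\prod_{q:Pv}\mathrm{Hom}(B\otimes\lceil v\rceil,\ RQ)\\
&\cong\textstyle\prod_v\prod_{q:Pv}\mathrm{Hom}(B\otimes\lceil v\rceil,\ \underline{Q(wv)})\\
&\cong\textstyle\prod_v\prod_{q:Pv}\mathrm{Hom}(B,\ \underline{Q(wv)})\\
&\cong\mathrm{Hom}(B,\ \underline{(P\multimap Q)w})\\
&\cong\mathrm{Hom}(B,\ R(P\multimap Q)).
\end{aligned}$$

Lemma 4.3(2) gives $RP\multimap RQ\cong R(P\multimap Q)$. The other function type is symmetric. The proof of Theorem 5.1 now applies unchanged. ∎

## 7 Related and Future Work

### 7.1 Related Work

*Grammars as types.* The closest work is [1], from which we take the calculus, its semantics, the definition of a parser and the operation $R$. There, $R$ serves to show that arbitrary languages can be described by types. We show that it also reaches every positive grammar, up to strong equivalence. The view of grammars as families of types is due to Elliott [9].

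Henglein and Nielsen [10] give a complete calculus of coercions for containment of regular expressions. Pentus [11] proves the original Lambek calculus complete for language models, in which atoms range over arbitrary languages. Our atoms are fixed characters, and our theorem also concerns inductive types and isomorphisms of parses.

*Verified general parsing.* Context-free parsing has been verified in ordinary type theory, for example by Firsov and Uustalu [12] and by Bernardy and Jansson [13]. We claim no new parsing algorithm. Theorem 5.1 shows that every decision procedure verified in $\mathsf T$ for a positive grammar yields a parser obeying the linear discipline.

*Categorical and type-theoretic tools.* Lemma 4.3 follows the decomposition of an extensive category along a coproduct [14], and Lemma 4.5 is a case of the result of Hermida and Jacobs [3]. Lemma 4.9 is the limit construction of M-types [4]. Obtaining W-types as well-founded parts of M-types is also known [15]. Lemma 4.8 is analogous to the familiar derivation of $\neg\neg\forall x\,(\neg\neg\varphi(x)\to\varphi(x))$ from double-negation shift. Our addition is to combine these tools so that linear inductive types supply the missing non-linear ones.

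### 7.2 Future Work

*Equalizers and equations.* Our theorem does not cover grammars containing equalizers, free linear type variables, or index types that mention $\uparrow$. We also have not shown that two arbitrary linear terms are provably equal whenever $\mathsf T$ proves their denotations equal. That statement would be a natural first step toward treating equalizers.

*Implementation.* The parsers of Theorem 5.1 read their whole input before deciding, and we make no claim about their running time. It remains to mechanize the construction and to determine when it can produce streaming parsers.
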